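# Optimal Strategy without the Matching Condition — Minimax Loss of the Nonparametric Lob-Pass Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lob-pass problem, the success probability of an action decreases with the fraction of all past trials in which it was used, along a curve unknown to the player. The known learning strategies assume a matching condition, under which a fixed mixture of actions is optimal. For generic curves this condition fails, and every fixed mixture loses a constant fraction of the attainable gain. The present paper removes the condition, allows any number $K$ of actions, and measures the loss against the best of all action sequences for a given number $T$ of trials. For unknown smooth, decreasing and concave curves, the minimax loss is proved to be of exact order $T^{1/2}$ when $K=2$, and of exact order $T^{3/5}$ for every $K\ge3$. The best sequence is described by a quota for each action and an index which orders the actions. The quotas must be estimated long before they take effect, but they are shown to be Lipschitz in the values of the curves. The index depends on the derivatives of the curves, but it can be estimated while it is being used.

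*Index Terms*—bandit problem, lob-pass problem, policy regret, index strategy, nonparametric estimation, minimax rate.

## I Introduction

When an environment reacts to the actions of a learner, the action that is best now need not be best in the long run [1]. The lob-pass problem of Abe and Takeuchi [2] is a basic model of this situation. A tennis player chooses between a lob and a pass, and each shot becomes less successful as its share of his past shots grows. The two reaction curves are unknown. The opponent never forgets, so moving the shares by a fixed amount at time $t$ takes a number of trials proportional to $t$.

For linear curves, strategies with small loss were given in [2][3][4], down to the order $\log t$. Hiraoka and Amari [5] treated nonparametric monotone concave curves and obtained the order $t^\epsilon$ for every $\epsilon>0$. All these results assume the *matching condition*: at the best fixed mixture, the two shots succeed equally often. This coincidence makes a stationary strategy optimal and reduces learning to finding where two curves cross. Nonstationary strategies and games of fixed length are listed as open problems in [5]. Hiraoka and Yoshizawa [6] then found the optimal play for two *known* curves.

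The present paper solves the learning problem without the matching condition. We keep the smoothness, monotonicity and concavity conditions of [5], allow $K$ actions, and compete with the best action sequence of length $T$. The minimax loss is

$$\Theta(T^{1/2})\quad(K=2),\qquad\qquad \Theta(T^{3/5})\quad(K\ge3),$$

with no logarithmic gaps.

The difficulty lies in the shape of the best sequence. It holds the shares fixed for a while and then retires the actions one after another. This ending occupies a constant fraction of the game and is played only once. Its timing depends on parts of the curves which can be visited cheaply only at the very beginning. Estimating the curves and then following the best sequence for the estimates gives, by the usual argument, only the order $T^{5/7}$ up to logarithms. We separate what must be known in advance from what can be learned on the way, and show that an error $\epsilon$ in the curves costs only $\epsilon^2$ per trial in the first part. With three or more actions, several actions remain in use while their shares move. Their balance must then be learned afresh at each point, which accounts for the exponent $3/5$.

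Related models have been studied more recently. Tang, Ho and Liu [7] treat discounted frequencies, and Malik, Li and Singh [8] treat counts in a bounded window. In both, the environment forgets exploration within a bounded time. In rotting bandits [9] the reward depends on the count rather than the share, and greedy play is optimal for known curves. Agarwal and Brown [10] consider frequencies over the whole history, and obtain loss $\tilde O(T^{3/4})$ against a set of stationary distributions for models that can be learned locally. Ahmadi, Blum, Chakarov and Dutz [11] compute the best sequence against a known count-based opponent in time of order $T^K$. Against an unknown opponent from a finite family with bounded memory, they obtain half of the optimal gain.

The two-action case of our Theorem 1 should be credited to [6]. The integration by parts behind it is classical in optimal control [12]. We also use the ideas of Kiefer–Wolfowitz approximation [13], exponential drift bounds [14], one-step estimation [15], uninformative actions [16] and Assouad's method [17]. The required arguments are given in full.

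## II Statement of the problem

At each trial $t=1,\dots,T$, the player chooses an action $x_t\in\{1,\dots,K\}$ and observes a win ($z_t=1$) or a loss ($z_t=0$). Let $N_i(t)$ be the number of uses of action $i$ in the first $t$ trials, interpolated linearly for real $t$. The *share* of action $i$ is $s_i(t)=N_i(t)/t$, and $s(0)$ is fixed arbitrarily. Given the past and $x_t=i$, the player wins with probability $f_i(s_i(t-1))$. The lob-pass problem is the case $K=2$, with

$$f_L(s)=f_1(s),\qquad f_P(s)=f_2(1-s).$$

Fix $A\ge8$. The curves $f_i:[0,1]\to[0,1]$ are twice continuously differentiable and satisfy the following conditions.

**Condition 1 (monotonicity)** $\;1/A\le -f_i'\le A$.

**Condition 2 (concavity)** $\;0\le -f_i''\le A$.

Let $\mathcal F$ be the convex set of such $f=(f_1,\dots,f_K)$. Every pair of curves admitted in [5] belongs to $\mathcal F$ for some $A$. The player knows $T$ and $A$, but not $f$.

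Let $G_T^*$ be the largest expected number of wins of a sequence $x_1,\dots,x_T$. The shares do not depend on the outcomes except through the actions, so no strategy can exceed $G_T^*$. The *loss* of a strategy is

$$L_T(f)=G_T^*-E\sum_{t=1}^T z_t .$$

Throughout, $T$ is large. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $K$ and $A$.

We first describe the best sequence. Put

$$\Phi_i(s)=\int_0^s f_i(u)\,du,\qquad U_i(s)=sf_i(s)-\Phi_i(s),\qquad I_i(s)=-U_i'(s)=-sf_i'(s).$$

We call $I_i$ the *index* of action $i$. The conditions give

$$s/A\le I_i(s)\le As,\qquad 1/A\le I_i'(s)\le 2A. \tag{1}$$

For $s$ in the probability simplex $\Delta$, write $U(s)=\sum_iU_i(s_i)$ and $\Phi(s)=\sum_i\Phi_i(s_i)$.

A *path* is a function $n:[0,1]\to\mathbb R_+^K$ with nondecreasing coordinates and $\sum_i n_i(\tau)=\tau$. Its gain is

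$$J_f(n)=\sum_i\int_0^1 f_i(n_i/\tau)\,dn_i .$$

Differentiating $\tau\Phi_i(n_i/\tau)$ shows that, for any continuous $f_i$,

$$\int_0^b f_i(n_i/\tau)\,dn_i=\int_0^bU_i(n_i/\tau)\,d\tau+b\,\Phi_i(n_i(b)/b). \tag{2}$$

In particular,

$$J_f(n)=\int_0^1U(n(\tau)/\tau)\,d\tau+\Phi(n(1)). \tag{3}$$

For $\lambda\ge0$, let $y_i(\lambda)$ maximize $U_i(s)+\lambda s$ on $[0,1]$. It equals $I_i^{-1}(\lambda)$ for $\lambda\le I_i(1)$, and $1$ otherwise. Given a *quota* $m\in\Delta$, let $\lambda(\tau)$ be the least solution of

$$\sum_i\min\{m_i/\tau,\;y_i(\lambda)\}=1. \tag{4}$$

Let $\sigma_i^m(\tau)$ be the $i$-th summand at this solution, and put $n^m(\tau)=\tau\sigma^m(\tau)$. Since $\lambda(\tau)$ is nondecreasing, $n^m$ is a path, and it ends at $m$. We call it the *index path*, and put $V(m)=J_f(n^m)$.

Action $i$ *retires* at the first time $\tau_i$ at which $n_i^m=m_i$, and is *active* before that time. Informally, the index path always uses the active actions of smallest index.

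Let $s^\circ\in\Delta$ be the point at which all the indices are equal. Define

$$\kappa=\frac1{A^2K},\qquad \mu=\frac12e^{-3A^2/\kappa},\qquad \Delta_\mu=\{m\in\Delta: m_i\ge\mu\text{ for all }i\}.$$

Some coordinate of $s^\circ$ is at least $1/K$, so (1) gives $s_i^\circ\ge\kappa$ for all $i$. The share of an active action is nondecreasing and at least $s_i^\circ$. Hence

$$\sigma_i^m\ge\kappa\quad\text{and}\quad dn_i^m/d\tau\ge\kappa\qquad\text{while $i$ is active.} \tag{5}$$

If $m\in\Delta_\mu$, then all the shares $\sigma_i^m$ lie in $[\mu,1-\mu]$, and $\sigma^m(\tau)=s^\circ$ for $\tau\le\mu$. Moreover $I_i(\sigma_i^m)\le\lambda(\tau)\le A$, and the first inequality is an equality for active actions.

**Theorem 1** *Let $f\in\mathcal F$.*

*(i) The index path $n^m$ maximizes $J_f$ among the paths ending at $m$.*

*(ii) $V$ has a unique maximizer $m^*$, and $m^*\in\Delta_{2\mu}$. If two actions $i,j$ both retire at the first retirement time of $n^{m^*}$, then $f_i(s_i^\circ)=f_j(s_j^\circ)$.*

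*(iii) $G_T^*=TV(m^*)+O(\log T)$. With $m=s(T)$ and $\sigma^*=\sigma^{m^*}$, every strategy satisfies*

$$L_T=E\Big[T\{V(m^*)-V(m)\}+\int_0^T\{U(\sigma^m(t/T))-U(s(t))\}\,dt\Big]+O(\log T), \tag{6}$$

$$L_T\ge\frac1{2A}\,E\int_0^T|s(t)-\sigma^*(t/T)|^2\,dt-O(\log T). \tag{7}$$

*Proof:* (i) The number $\sigma_i^m(\tau)$ maximizes $U_i(s)+\lambda(\tau)s$ subject to $s\le m_i/\tau$. Summing over $i$, we see that $\sigma^m(\tau)$ maximizes $U$ over the points of $\Delta$ that obey these bounds. Every path ending at $m$ obeys them, so (3) gives the claim.

(ii) The paths form a convex set which is compact under uniform convergence. By (3), $J_f$ is continuous on it, so a maximizer $n^*$ exists. Put $m^*=n^*(1)$. Since $U_i''\le-1/A$ and $\Phi_i''\le-1/A$, every path satisfies

$$J_f(n^*)-J_f(n)\ge\frac1{2A}\Big\{\int_0^1\frac{|n-n^*|^2}{\tau^2}\,d\tau+|n(1)-m^*|^2\Big\}. \tag{8}$$

Thus $n^*$ is unique, and it equals $n^{m^*}$ by (i).

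Suppose $m_i^*<2\mu$, and choose $j$ with $m_j^*\ge1/K$. Let $\phi(\tau)=\min\{\tau/(2\mu),1\}$. Action $j$ is active on $[0,2\mu]$, so by (5), moving $\delta\phi$ from $n_j^*$ to $n_i^*$ gives a path for small $\delta>0$. We have $\sigma_j^*\ge\kappa$ and $\sigma_i^*\le\min\{1,2\mu/\tau\}$. By (1) and (3), the derivative of the gain at $\delta=0$ is

$$\int_0^1\{I_j(\sigma_j^*)-I_i(\sigma_i^*)\}\frac{\phi}{\tau}\,d\tau+f_i(m_i^*)-f_j(m_j^*)\ \ge\ \frac\kappa A\log\frac1{2\mu}-2A-1>0.$$

This contradicts optimality.

Next, suppose $i$ and $j$ both retire at the first retirement time $\tau_0$. Up to that time the shares are $s^\circ$. Shift a small constant share from $j$ to $i$ on $[0,\tau_0]$, and use neither action afterwards. The gains of the other actions do not change. The two indices are equal, so the derivative of the gain is $\tau_0\{f_i(s_i^\circ)-f_j(s_j^\circ)\}$. Shifts of both signs are possible, so this must vanish.

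(iii) Since $|ds_i/dt|\le1/t$, the expected gain of a sequence differs by $O(\log T)$ from $TJ_f(n)$, where $n(\tau)=N(T\tau)/T$.

Conversely, given a path $n$, choose at trial $t$ an action maximizing $Tn_i(t/T)-N_i(t-1)$. The maximum is positive, so $N_i(t)\le Tn_i(t/T)+1$ for all $i$ and all integers $t$. Hence $|N_i(t)-Tn_i(t/T)|\le K$ at these times. By (3), the gain of this sequence is $TJ_f(n)+O(\log T)$.

This proves the formula for $G_T^*$. Now (6) follows from (3), and (7) from (8). □

For example, take $f_L(s)=1-s/2$ and $f_P(s)=s/2$. The best fixed mixture wins at the rate $9/16\approx0.563$. The optimal path, which can be computed from Lemma 4 below, alternates the two shots until time $T/e$ and then plays only lobs. It wins at the rate $1/2+1/(4e)\approx0.592$.

By (ii), the optimal path can be stationary only under the matching condition. Otherwise (7) shows that every fixed mixture has loss of order $T$. It also shows that $T$ must be known. Loss $o(T)$ at both horizons $T$ and $\mu T$ would force $s(t)$ to be close, on $[0,\mu T]$, to both $s^\circ$ and the nonconstant function $\sigma^*(t/(\mu T))$.

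We now state the lower bounds. Call $f\in\mathcal F$ *interior* if $0<f_i<1$ and the inequalities in Condition 1 are strict on $[0,1]$.

**Theorem 2** *Let $f$ be interior. There are $c_1,c_2>0$, depending on $f$, such that the following hold for all large $T$ and every strategy.*

*(a) If $L_T(f)\le R$, where $\log T\le R\le c_1\sqrt T$, then $L_T(g)\ge c_2T/R$ for some $g\in\mathcal F$. This $g$ is obtained by adding a linear function of size $O(R^{-1/2})$ to $f_1$.*

*(b) Let $K\ge3$. Suppose also that the inequalities in Condition 2 are strict and that the numbers $f_i(s_i^\circ)$ are distinct. Then $L_T(g)\ge c_2T^{3/5}$ for some $g\in\mathcal F$ within uniform distance $O(T^{-2/5})$ of $f$.*

The proof is in Appendix B. The curves $f_i(s)=7/8-i/(4K)-s/4-s^2/8$ satisfy all the hypotheses.

Taking $R=c_1\sqrt T$ in (a) gives the lower bound $c\sqrt T$, even for linear curves. Part (a) also shows that a strategy with loss $T^\epsilon$ ($\epsilon<1/2$) at an interior pair of matching curves must lose $cT^{1-\epsilon}$ at a nearby pair.

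## III Optimal strategy

The main theorem shows that both lower bounds are attained.

**Theorem 3** *For every $K\ge2$ and $A\ge8$,*

$$\inf_{\text{strategies}}\ \sup_{f\in\mathcal F}L_T(f)=\begin{cases}\Theta(T^{1/2}),&K=2,\\ \Theta(T^{3/5}),&K\ge3.\end{cases}$$

We construct strategies that achieve the upper bounds. Formula (6) divides the loss into the cost of a wrong quota and the cost of spending that quota in a wrong order. Accordingly, the player first surveys the curves and fixes the quota. He then follows the index path, using derivatives measured near the current shares. For two actions he also rehearses the ending once, on a small scale, to correct the quota.

**The survey.** Put

$$t_*=\begin{cases}\lceil T^{9/20}\rceil,&K=2,\\ \lceil T^{3/5}\rceil,&K\ge3,\end{cases}\qquad Q=\lceil2/\mu\rceil,\qquad b=\lceil t_*^{4/5}\rceil,\qquad \epsilon=t_*^{-2/5}\log T.$$

The player uses action $K$ until time $t_*$. For $i=1,\dots,K$, he then uses action $i$ from time $Q^{i-1}t_*$ to time $Q^it_*$. During this run, $s_i$ rises from at most $\mu/2$ to at least $1-\mu/2$. Finally he brings every count up to $Q^Kt_*$. The survey ends with equal shares at time $t_0=KQ^Kt_*$.

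Each of the $K$ runs is divided into groups of $b$ consecutive trials, and any remainder is discarded. From a fixed countable, uniformly dense subset of $\mathcal F$, choose the first $\hat f$ such that, in every group, the average of $z_t-\hat f_i(s_i(t-1))$ is at most $2\sqrt{(\log T)/b}$ in absolute value. If there is none, choose any fixed element of $\mathcal F$. Let $\hat m$ and $\hat s^\circ$ be the points $m^*$ and $s^\circ$ computed for $\hat f$.

**Three or more actions.** Round $\hat m$ to a quota $m\in\Delta_\mu$ for which all $Tm_i$ are integers. An action is *open* until it has been used $Tm_i$ times, and it is never used after that. The rest of the game is divided into sessions. Session $k=0,1,\dots$ starts at time $t_k$ and has length

$$\ell_k=Bp_k,\qquad p_k=\lceil t_k^{4/5}\rceil,\qquad B=\lceil4/\kappa\rceil.$$

First, each open action in turn is *probed*: it is used $2p_k$ times in succession, or until it closes. For a completed probe of action $i$, let $\bar z',\bar z''$ be the winning rates in its two halves. Let $\bar s',\bar s''$ be the corresponding averages of $s_i(t-1)$. The index is estimated by

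$$\hat I_i=s_i(t_k)\,\frac{\bar z'-\bar z''}{\bar s''-\bar s'}. \tag{9}$$

Each remaining trial of the session is given to the open action with the smallest $\hat I_i$.

**Two actions.** We identify a share or a quota with its lob coordinate. Then

$$U'(s)=sf_L'(s)+(1-s)f_P'(s),\qquad -4A\le U''\le-2/A,\qquad U'(s^\circ)=0. \tag{10}$$

To *steer to* $a\in[\mu,1-\mu]$ means to play a lob exactly when the current share is at most $a$. The target is *reached* when $|N_1(t)-at|\le1$. Starting at time $t$ at distance $d$, this takes at most $dt/\mu+1$ trials, and the inequality persists while steering continues.

A *search* is the following procedure. Put

$$\rho=1-\frac1{2A^2},\qquad \mathcal I=[\hat s^\circ-\epsilon^{1/3},\ \hat s^\circ+\epsilon^{1/3}],$$

and fix $\delta>0$ with $\rho(1+5\delta)^3\le1$. Steer to $a_1=\hat s^\circ$ until it is reached, and then play sessions $k=1,2,\dots$. Session $k$ starts at time $t_k$ and has four quarters of $\lceil\delta t_k\rceil$ trials each. With $h_k=t_k^{-1/4}$, steer to $a_k+h_k$ in the first two quarters and to $a_k-h_k$ in the last two. The winning rates of the two shots in the second and fourth quarters give central difference estimates of $f_L'(a_k)$ and $f_P'(a_k)$. Substituting them in (10) gives an estimate $\hat u_k$ of $U'(a_k)$. Let $a_{k+1}$ be the point of $\mathcal I$ nearest to $a_k+\hat u_k/(4A)$.

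After the survey the player proceeds as follows, with $r=\lceil\sqrt T\rceil$.

1. *Search.* Run a search until the first session end after time $r$. Let $a$ be the resulting iterate.

2. *Rehearsal.* Steer to $a$, and after reaching it stay for $r$ trials. Let $\hat w$ be the winning rate in these trials, and let $t'$ be the time at their end. Next steer to $\hat m$, reaching it at time $t''$ with $Z$ wins on the way. Stay there for $r$ trials, and record the winning rates $\hat z_L,\hat z_P$ of the two shots.

3. *Correction.* Compute
$$\hat W=\frac{t'\hat w+Z}{t''},\qquad \hat v=\begin{cases}(\hat z_L-\hat W)/(1-\hat m),&\hat m\ge a,\\ (\hat W-\hat z_P)/\hat m,&\hat m<a,\end{cases}\qquad \hat H=\min\Big\{\frac{\hat f_L'(\hat m)}{1-\hat m},\,-\frac{\hat f_P'(\hat m)}{\hat m}\Big\}.$$
Project $\hat m-\hat v/\hat H$ onto $[2\mu,1-2\mu]$ and round it to a multiple of $1/T$. The result is the quota $m$.

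4. *Play.* Start a new search. As soon as the total number of lobs reaches $Tm$, or that of passes reaches $T(1-m)$, play the other shot to the end.

The survey and steps 1 and 2 take $O(\sqrt T)$ trials in total.

## IV Analysis of the strategy

An error $\epsilon$ in the curves can change the indices, and hence the optimal path, by order $\sqrt\epsilon$. The following lemma shows that the endpoint of that path changes much less. Its proof is in Appendix A.

**Lemma 1** *Let $f,g\in\mathcal F$ satisfy $|f_i-g_i|\le\epsilon$ on $[\mu,1-\mu]$ for all $i$, where $\epsilon>0$ is arbitrary. Then their optimal quotas $m_f,m_g$ satisfy*

$$|m_f-m_g|\le C\epsilon,\qquad V_f(m_f)-V_f(m_g)\le C\epsilon^2.$$

**Lemma 2** *With probability at least $1-2/T$, the survey gives $|\hat f_i-f_i|\le\epsilon$ and $|\hat f_i'-f_i'|\le C\sqrt\epsilon$ on $[\mu,1-\mu]$ for all $i$.*

*Proof:* Put $\eta=\sqrt{(\log T)/b}$. By Hoeffding's inequality and a union bound, with probability at least $1-2/T$ all the group averages of $z_t-f_i(s_i(t-1))$ are at most $\eta$ in absolute value. Then an admissible $\hat f$ exists, and every group average of $e=\hat f_i-f_i$ is at most $3\eta$ in absolute value.

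By continuity, the range of shares of each group contains a point at which $|e|\le3\eta$. Consecutive such points are at most $2b/t_*$ apart, and they extend beyond both ends of $[\mu,1-\mu]$. Since $|e''|\le A$, linear interpolation gives

$$|e|\le3\eta+A(b/t_*)^2\le\epsilon$$

on that interval. Taylor's formula with step $\sqrt\epsilon$ then bounds $e'$. □

The failure event contributes at most $2$ to the loss. From now on we condition on a survey for which the bounds of Lemma 2 hold.

**Three or more actions.** Let $\bar N(t)=Tn^m(t/T)$ be the index path for the *true* curves and the chosen quota.

**Lemma 3** *For $Ct_0\le t\le T$, we have $E|N(t)-\bar N(t)|^2\le Ct^{8/5}$.*

*Proof:* An action that stays open receives at least a fraction $2/B$ of each session, and a closed action has been used at least $\mu T$ times. Hence all the shares stay in $[c,1-c]$ after the survey.

Put $h=t_k^{-1/5}$. Each trial of a probe raises the share by at least $c/t_k$, so the denominator in (9) is at least $ch$. Pair the corresponding trials in the two halves. By the mean value theorem, the conditional mean of the quotient in (9) is a weighted average of values of $-f_i'$ at points within $Ch$ of $s_i(t_k)$. Its conditional variance is at most $C/(p_kh^2)\le Ch^2$. Therefore, given the history up to $t_k$,

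$$E\{\hat I_i-I_i(s_i(t_k))\}^2\le Ch^2. \tag{11}$$

Fix $i$, and put

$$Y_k=\max\{N_i(t_k)-\bar N_i(t_k),\,0\}/\ell_k.$$

Since $\ell_k$ is nondecreasing, we always have $Y_{k+1}\le Y_k+1$.

Suppose $Y_k\ge\Lambda$, where $\Lambda\ge K$ is a constant to be chosen. As $N_i\le Tm_i$, action $i$ is active on the index path throughout session $k$. By (5), $\bar N_i$ grows by at least $\kappa\ell_k$ during the session. The coordinates of $N-\bar N$ sum to zero, so some action $j$ has $\bar N_j(t_k)-N_j(t_k)>\ell_k$. This action stays open throughout the session. With $\lambda=\lambda(t_k/T)$, (1) gives

$$I_j(s_j(t_k))\le\lambda,\qquad I_i(s_i(t_k))\ge\lambda+\Lambda h/A.$$

By (11), except with conditional probability $C/\Lambda^2$, either $i$ is closed by the end of the probes or $\hat I_i>\hat I_j$. In both cases $i$ is used at most $2p_k\le\kappa\ell_k/2$ times, so $Y_{k+1}\le Y_k-\kappa/2$.

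Choosing $\Lambda$ large, we obtain in all cases

$$E[e^{Y_{k+1}}\mid\text{history up to }t_k]\le e^{-\kappa/4}e^{Y_k}+e^{\Lambda+1}.$$

Thus $Ee^{Y_k}\le e^{Y_0-\kappa k/4}+C$. Since $Y_0\le t_0/\ell_0$, we get $EY_k^2\le C$ for $k\ge k_0=\lceil4t_0/(\kappa\ell_0)\rceil$. Also

$$t_{k_0}\le t_0(1+2\ell_0/t_0)^{k_0}\le Ct_0.$$

Finally, $\sum_i|N_i-\bar N_i|$ is twice the sum of the positive parts, and it changes by at most $2\ell_k$ within a session. □

*Proof of Theorem 3 for $K\ge3$:* The function $V$ is concave by (3), and it is bounded on $\Delta$. It is therefore Lipschitz on $\Delta_\mu$, and rounding the quota costs $O(1)$. By Lemmas 1 and 2, the first term of (6) is

$$O(T\epsilon^2+1)=O(T^{13/25}\log^2T)=o(T^{3/5}).$$

For the second term, write $\sigma=\sigma^m(t/T)$ and $s=s(t)$. Taylor's formula and $\sum_i(s_i-\sigma_i)=0$ give

$$U(\sigma)-U(s)\le A|s-\sigma|^2+\sum_i\{\lambda(t/T)-I_i(\sigma_i)\}(\sigma_i-s_i).$$

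By Lemma 3, the expected integral of the quadratic term is at most $Ct_0+C\int_0^Tt^{-2/5}dt=O(T^{3/5})$.

The $i$-th summand vanishes before time $T\tau_i$, which is at least $\mu T$. Afterwards it is at most $A\{Tm_i-N_i(t)\}/t$. Put $d_i=Tm_i-N_i(T\tau_i)$. Lemma 3 gives $Ed_i^2\le CT^{8/5}$. The probes alone close action $i$ within $C(d_i+T^{4/5})$ further trials. So the integral of this summand is at most $Cd_i(d_i+T^{4/5})/T$, whose mean is $O(T^{3/5})$.

This proves the upper bound. The lower bound is Theorem 2(b). □

**Two actions.** Let $P_\tau$ be the projection onto the interval $[1-(1-m)/\tau,\ m/\tau]$ of shares compatible with the quota $m$. Consider the path which holds the share at $a$ until one quota is exhausted and then uses the other shot. Its share is $P_\tau a$. Denote its gain by $W(a,m)$. By the proof of Theorem 1(i), $\sigma^m(\tau)=P_\tau s^\circ$ and $V(m)=W(s^\circ,m)$.

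**Lemma 4** *For all $a,m\in(0,1)$,*

$$0\le U(P_\tau s^\circ)-U(P_\tau a)\le2A(a-s^\circ)^2,\qquad 0\le V(m)-W(a,m)\le2A(a-s^\circ)^2. \tag{12}$$

*Moreover,*

$$V'(m)=\begin{cases}\dfrac{f_L(m)-V(m)}{1-m},&m\ge s^\circ,\\[2mm] \dfrac{V(m)-f_P(m)}{m},&m\le s^\circ,\end{cases}\qquad V''(m)=\min\Big\{\frac{f_L'(m)}{1-m},\,-\frac{f_P'(m)}m\Big\}. \tag{13}$$

*On $[\mu,1-\mu]$, the two expressions for $V'$ differ by at most $C(m-s^\circ)^2$.*

*Proof:* If the two projections differ, both lie between $a$ and $s^\circ$, where $U$ is monotone. The first difference in (12) is therefore at most $U(s^\circ)-U(a)\le2A(a-s^\circ)^2$. Integrating and using (3) gives the second bound.

Put $w(s)=sf_L(s)+(1-s)f_P(s)$. During a final run of lobs we have $\tau=(1-m)/(1-s)$. Hence, for $m\ge s^\circ$,

$$V(m)=(1-m)\Big\{\frac{w(s^\circ)}{1-s^\circ}+\int_{s^\circ}^m\frac{f_L(s)}{(1-s)^2}\,ds\Big\}.$$

Differentiation gives the first expression for $V'$, and $V''=f_L'/(1-m)$. The case $m\le s^\circ$ is symmetric.

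The two expressions for $V'$ differ by $\{w(m)-V(m)\}/\{m(1-m)\}$. Since $w(m)=W(m,m)$, (12) bounds this difference as claimed. In particular they agree at $s^\circ$. The two entries of the minimum differ by $U'(m)/\{m(1-m)\}$, so the minimum selects the correct entry on each side of $s^\circ$. □

**Lemma 5** *Suppose the first session of a search starts at time $t_1$, and the search is never interrupted. Given the history up to $t_1$, the $L^4$ norms satisfy*

$$\|a_k-s^\circ\|_4\le C\{(t_1/t_k)^3+t_k^{-1/4}\},\qquad \|s(t)-s^\circ\|_4\le C\{(t_1/t)^3+t^{-1/4}\}\quad(t\ge t_1).$$

*Proof:* Lemma 2 and (10) give $|\hat s^\circ-s^\circ|\le C\sqrt\epsilon$, so $s^\circ\in\mathcal I$. All the targets lie in $[\mu,1-\mu]$ and are within $o(1)$ of one another. Each target is therefore reached within one quarter. In the following quarter, each shot is used at least $ct_k$ times, at shares within $1/t_k$ of the target.

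It follows that $\hat u_k$ has conditional bias $O(h_k+1/(t_kh_k))$. Its centered part has conditional $L^4$ norm $O(t_k^{-1/2}/h_k)$. Both are $O(h_k)$. By (10), the map $a\mapsto a+U'(a)/(4A)$ is a $\rho$-contraction fixing $s^\circ$. Hence

$$\|a_{k+1}-s^\circ\|_4\le\rho\,\|a_k-s^\circ\|_4+Ch_k.$$

We have $t_{k+1}\le(1+5\delta)t_k$ and $\rho\le(1+5\delta)^{-3}$, so iteration and summation of a geometric series give the first bound. During session $k$, the share stays within $1/t_k$ of the convex hull of the current and preceding targets. This gives the second bound. □

*Proof of Theorem 3 for $K=2$:* The first search has $t_1=O(T^{9/20})$ and ends after time $\sqrt T$. Lemma 5 gives $\|a-s^\circ\|_4\le C(T^{-3/20}+T^{-1/8})$, so

$$E(a-s^\circ)^4=O(T^{-1/2}). \tag{14}$$

Condition on the history at the start of the rehearsal. Its actions are then determined, and $r\le t'\le t''\le Cr$. The rates $\hat w,\hat z_L,\hat z_P$ estimate $w(a),f_L(\hat m),f_P(\hat m)$ with bias and variance $O(1/r)$. The shares at $t'$ and $t''$ are within $1/r$ of $a$ and $\hat m$. Comparing the sum $EZ$ with the integral along the final run gives

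$$t'w(a)+EZ=t''W(a,\hat m)+O(1).$$

Thus $\hat W$ estimates $W(a,\hat m)$ with mean square error $O(1/r)$.

By (12), replacing $W(a,\hat m)$ by $V(\hat m)$ adds an error $O((a-s^\circ)^2)$. The definition of $\hat v$ uses the wrong branch of (13) only when $\hat m$ lies between $a$ and $s^\circ$. By Lemma 4, that also adds an error $O((a-s^\circ)^2)$. With (14), we obtain

$$E\{\hat v-V'(\hat m)\}^2=O(T^{-1/2}).$$

Lemma 1 gives $|\hat m-m^*|\le C\epsilon$. Since $V'(m^*)=0$, we have $V'(\hat m)=V''(\xi)(\hat m-m^*)$ for some $\xi$ between $\hat m$ and $m^*$. By (13) and Lemma 2, $|V''(\xi)-\hat H|\le C\sqrt\epsilon$ and $|\hat H|\ge1/A$. Therefore

$$|m-m^*|\le C\epsilon^{3/2}+A\,|\hat v-V'(\hat m)|+1/T.$$

Here $\epsilon^{3/2}=O(T^{-0.27}\log^{3/2}T)=o(T^{-1/4})$. As $V''$ is bounded on $[\mu,1-\mu]$, the first term of (6) has mean $O(\sqrt T)$.

For the second term, let $\tilde s(t)$ be the share that the last search would produce if it were continued without regard to the quota. Counts never decrease, so the actual share is exactly $P_{t/T}\,\tilde s(t)$. This search has $t_1=O(\sqrt T)$. By (12) and Lemma 5, the second term of (6) has mean at most

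$$C\sqrt T+2A\,E\int_{t_1}^T(\tilde s(t)-s^\circ)^2\,dt=O(\sqrt T).$$

This proves the upper bound. The lower bound is Theorem 2(a). □

## V Conclusion

The matching condition is not needed for learning in the nonparametric lob-pass problem. A player who knows the length of the game can compete with the best action sequence. The minimax loss is of order $T^{1/2}$ for two actions and $T^{3/5}$ for three or more. Both lower bounds hold near generic curves.

The results are for fixed $K$ and $A$. The constants in our upper bounds grow at least exponentially in these parameters, and their true dependence is open. It also remains to determine the loss for smoother curves when $K\ge3$, and for games whose length is random.

## Appendices

### A

This appendix proves Lemma 1. The idea is that a change of quota mainly changes how long the index path spends at each share. It can therefore be analyzed by a change of the time variable, without differentiating the error $e=g-f$.

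Fix any element of $\mathcal F$, and let $n^m$ denote its index paths. We first show that

$$|J_e(n^m)-J_e(n^{m'})|\le C\epsilon\,|m-m'|\qquad(m,m'\in\Delta_\mu). \tag{15}$$

Both paths have all their shares in $[\mu,1-\mu]$. For the proof of (15), we may thus continue each $e_i$ by constants outside this interval, so that $|e_i|\le\epsilon$ everywhere. Define $\Phi_i^e$ and $U_i^e$ from $e_i$ as in Section II. Then $|U_i^e|\le2\epsilon$. Put $d=|m-m'|$.

*Retirement times.* Equation (4) defines an index path on $[0,\sum_im_i]$ for every positive vector $m$. The retirement time $\tau_i(m)$ is the first $\tau$ with $\tau y_i(\lambda(\tau))\ge m_i$. It is homogeneous of degree one in $m$. It is also nondecreasing in every coordinate of $m$, because increasing $m$ can only lower $\lambda(\tau)$ and raise the threshold $m_i$. We have $m'\le(1+d/\mu)m$ coordinatewise, and likewise with $m$ and $m'$ exchanged. Hence

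$$|\tau_i(m)-\tau_i(m')|\le d/\mu. \tag{16}$$

*The gain of one action.* By (2), action $i$ contributes

$$\int_0^{\tau_i}U_i^e(\sigma_i^m(\tau))\,d\tau+\tau_i\,\Phi_i^e(m_i/\tau_i)$$

to $J_e(n^m)$. The partial derivatives of the second term with respect to $m_i$ and $\tau_i$ are $e_i$ and $-U_i^e$. By (16), this term changes by at most $C\epsilon d$.

For the first term, compare the sets of retired actions of the two paths. By (16), they differ during a total time of at most $Kd/\mu$, which contributes at most $C\epsilon d$. The remaining times at which $i$ is active form at most $K$ intervals. On each such interval $(\alpha,\beta)$, both paths have the same retired set $D$.

If $D$ is empty, both shares equal $s^\circ$. Otherwise put $M=\sum_{j\in D}m_j\ge\mu$, and define $M'$ likewise. Equation (4) becomes

$$\sum_{j\notin D}y_j(\lambda)=1-M/\tau.$$

The $y_j$ are nondecreasing, so their sum determines each of them. Thus $U_i^e(\sigma_i^m(\tau))=\psi(\tau/M)$, where the function $\psi$ is the same for $m$ and $m'$. Setting $\psi=0$ where it is not defined, we have $|\psi|\le2\epsilon$. The difference of the two integrals over $(\alpha,\beta)$ is

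$$\Big|M\int_{\alpha/M}^{\beta/M}\psi(v)\,dv-M'\int_{\alpha/M'}^{\beta/M'}\psi(v)\,dv\Big|\le\frac{6\epsilon\,|M-M'|}{\mu}.$$

Summing over the intervals and the actions proves (15).

*Interpolation.* For $0\le\theta\le1$, the curves $f+\theta e$ belong to $\mathcal F$. Let $n^{\theta,m}$ be their index path. By Theorem 1(i),

$$V_{f+\theta e}(m)=\max_{n(1)=m}\{J_f(n)+\theta J_e(n)\}.$$

This is a convex Lipschitz function of $\theta$, and $J_e(n^{\theta,m})$ is a subgradient of it. Hence

$$V_g(m)-V_f(m)=\int_0^1J_e(n^{\theta,m})\,d\theta.$$

By (15), $V_g-V_f$ is $C\epsilon$-Lipschitz on $\Delta_\mu$. Using (8) and $V_g(m_g)\ge V_g(m_f)$, we obtain

$$\frac1{2A}|m_f-m_g|^2\le V_f(m_f)-V_f(m_g)\le C\epsilon\,|m_f-m_g|.$$

Both assertions follow. □

### B

This appendix proves Theorem 2. Constants may now depend on $f$. Those denoted by $c$ and $C$ do not depend on the small parameter $\gamma$ used below.

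We perturb only the first curve, and all winning probabilities stay in a compact subinterval of $(0,1)$. Let $P_g$ be the law of the first $T'$ trials under the curves $g$. For two such perturbations $g$ and $\tilde g$, the chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(P_g\|P_{\tilde g})\le C\,E_g\sum_{t=0}^{T'-1}\{g_1(s_1(t))-\tilde g_1(s_1(t))\}^2. \tag{17}$$

We also use Pinsker's inequality: the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

*Proof of (a).* Put $\delta=\gamma/\sqrt R$ and

$$g_1(s)=f_1(s)+\delta(s-s_1^\circ).$$

Then $g\in\mathcal F$ for large $T$. Under $g$, the first two indices at $s^\circ$ differ by $\delta s_1^\circ$. Let $s_g^\circ$ be the point at which the indices of $g$ are equal. By (1),

$$d:=|s_g^\circ-s^\circ|\ge\kappa\delta/(4A).$$

Up to time $T'=\lfloor\mu T\rfloor$, the optimal shares for $f$ and $g$ are $s^\circ$ and $s_g^\circ$. Put

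$$X=\int_0^{T'}|s(t)-s^\circ|^2\,dt.$$

By (7), $E_fX\le CR$. Since $|ds_1/dt|\le1/t$, (17) gives

$$\mathrm{KL}(P_f\|P_g)\le C\delta^2(E_fX+1)\le C\gamma^2.$$

Fix $\gamma$ so that the total variation distance is at most $1/4$. Markov's inequality gives

$$P_f(X>d^2T'/4)\le\frac{CR^2}{\gamma^2T},$$

which is at most $1/4$ when $c_1$ is small. Thus $P_g(X\le d^2T'/4)\ge1/2$. On this event, the triangle inequality in $L^2$ gives

$$\int_0^{T'}|s(t)-s_g^\circ|^2\,dt\ge d^2T'/4.$$

Applying (7) to $g$, we obtain $L_T(g)\ge c\gamma^2T/R-O(\log T)\ge c_2T/R$.

*Proof of (b).* By Theorem 1(ii), exactly one action retires first on the optimal path of $f$. Call it $K$. Choose a closed interval $\Gamma$ of positive length, strictly between the first and second retirement times. On $\Gamma$,

$$\sum_{i<K}y_i(\lambda)=1-m_K^*/\tau,\qquad y_i(\lambda)<m_i^*/\tau\ \ (i<K),\qquad y_K(\lambda)>m_K^*/\tau. \tag{18}$$

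By (1), $\sigma_1^*$ increases on $\Gamma$ at a speed between $c$ and $C$. Since $K\ge3$, action $2$ is also active there.

Put $h=T^{-1/5}$. Choose $q\ge c/h$ disjoint intervals $(u_j-h,u_j+h)$ inside $\sigma_1^*(\Gamma)$. Let $\chi$ be a smooth function supported in $[-1,1]$, with $\chi(v)=v$ for $|v|\le1/2$. For $\omega\in\{-1,1\}^q$, define $g^\omega$ by

$$g_1^\omega(s)=f_1(s)+\gamma h^2\sum_{j=1}^q\omega_j\,\chi\Big(\frac{s-u_j}{h}\Big).$$

For small $\gamma$, all the $g^\omega$ belong to $\mathcal F$. The perturbation changes $I_1$, and hence $y_1$, by at most $C\gamma h$. By Lemma 1, it changes the optimal quota by at most $Ch^2$.

For large $T$, the perturbed form of the equation in (18) therefore has a solution within $C\gamma h$ of $\lambda(\tau)$. The strict inequalities in (18) persist, so this solution also solves (4). Thus the optimal share $\sigma^\omega$ for $g^\omega$ satisfies

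$$|\sigma^\omega-\sigma^*|\le C\gamma h\le h/4\quad\text{on }\Gamma,$$

provided $\gamma$ is small, and actions $1$ and $2$ remain active there.

Let $\Gamma_j=\{\tau\in\Gamma:|\sigma_1^*(\tau)-u_j|\le h/4\}$. These intervals are disjoint, and each has length at least $ch$. On $\Gamma_j$, the share $\sigma_1^\omega$ is within $h/2$ of $u_j$. In that range the perturbed index is $I_1(s)-\omega_j\gamma hs$.

Put $F(s)=I_1(s_1)-I_2(s_2)$, using the unperturbed indices. Equality of the two perturbed indices gives

$$\omega_jF(\sigma^\omega(\tau))=\gamma h\,\sigma_1^\omega(\tau)\ge\gamma\kappa h\qquad(\tau\in\Gamma_j).$$

Consequently, for $t/T\in\Gamma_j$,

$$\omega_jF(s(t))\le0\quad\Longrightarrow\quad|s(t)-\sigma^\omega(t/T)|\ge\frac{\gamma\kappa h}{4A}. \tag{19}$$

Let $P_\omega$ be the law of the whole game under $g^\omega$, and let $\omega^j$ be $\omega$ with its $j$-th sign reversed. The perturbations have disjoint supports, so (17) gives

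$$\frac1q\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le\frac{C\gamma^2h^4T}{q}\le C\gamma^2.$$

Let $v_j$ be the average over $\omega$ of the total variation distance between $P_\omega$ and $P_{\omega^j}$. By the inequalities of Pinsker and Jensen, we can fix $\gamma$ so that $\sum_jv_j\le q/2$.

Pairing $\omega$ with $\omega^j$ shows that, for each $t$, the average over $\omega$ of $P_\omega\{\omega_jF(s(t))\le0\}$ is at least $(1-v_j)/2$. By (7) and (19),

$$2^{-q}\sum_\omega L_T(g^\omega)\ \ge\ c\gamma^2h^2\cdot hT\sum_j(1-v_j)-O(\log T)\ \ge\ c_2T^{3/5}.$$

Some $g^\omega$ therefore has at least this loss. □
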